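# A Short Proof of Asymptotic Optimality of the Knowledge-Gradient Policy for Correlated Normal Beliefs

Claude

*Autonomous unpublished manuscript*

## A. Convergence and optimality results

Frazier, Powell and Dayanik (2009) prove two guarantees for the knowledge-gradient (KG) policy beyond its one-step optimality. First, its suboptimality gap vanishes as the measurement budget $N$ grows (their Theorem 4). Second, the gap has an explicit bound at each finite budget (their Theorem 5). This note gives a short proof of Theorem 4, the main result, from a single Gaussian inequality. Section A.1 fixes the model, Section A.2 contains the proof, and Section A.3 derives Theorem 5 for completeness.

The closest earlier work is the supermartingale proof of Bect et al. (2019), which is the simplest previous argument we know. Both that proof and the original construct and analyze a limiting posterior distribution. Ours uses only posteriors at finite times, and Section B compares the three.

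### A.1. Value of a measurement

We start with the model and two consequences of the tower property. Let $\mathbb S$ be the set of pairs $s=(\mu,\Sigma)$ with $\mu\in\mathbb R^M$ and $\Sigma$ an $M\times M$ positive semidefinite matrix. The unknown values of the $M$ alternatives form a vector $\theta\sim\mathcal N(\mu^0,\Sigma^0)$. At time $n$, a policy uses the history $\mathcal F^n$ to choose an alternative $x^n$. It then observes $\theta_{x^n}$ plus independent centered normal noise of known variance $\lambda_{x^n}\in[0,\infty)$. Singular priors and noiseless measurements are allowed.

Throughout, $Z$ is a standard normal variable, $\Phi$ is its distribution function, and $\mathbb E_n$ is conditional expectation given $\mathcal F^n$. Define

$$
\tilde\sigma(\Sigma,x):=\frac{\Sigma e_x}{\sqrt{\lambda_x+\Sigma_{xx}}},
$$

where $e_x$ is the $x$th coordinate vector. If the denominator vanishes, then so does $\Sigma e_x$, and we set $\tilde\sigma(\Sigma,x):=0$.

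By the usual formulas for conditioning a normal vector, the posterior at time $n$ is normal, with parameters $S^n=(\mu^n,\Sigma^n)\in\mathbb S$. Given $\mathcal F^n$, the next mean $\mu^{n+1}$ is distributed as $\mu^n+\tilde\sigma(\Sigma^n,x^n)Z$, and

$$
\Sigma^{n+1}=\Sigma^n-\tilde\sigma(\Sigma^n,x^n)\,\tilde\sigma(\Sigma^n,x^n)'. \tag{A.1}
$$

In particular, the variances $\Sigma^n_{xx}$ never increase.

The value of a policy $\pi$ started in state $s$ at time $n$ is $V^{\pi,n}(s;N):=\mathbb E^\pi[\max_k\mu^N_k\mid S^n=s]$. The optimal value is $V^n(s;N):=\sup_\pi V^{\pi,n}(s;N)$. The expected gain from measuring $x$, and the largest such gain, are

$$
\nu(s,x):=\mathbb E\Big[\max_k\big(\mu_k+\tilde\sigma_k(\Sigma,x)Z\big)\Big]-\max_k\mu_k,
\qquad
\nu^*(s):=\max_x\nu(s,x).
$$

The KG policy chooses $x^n$ so that $\nu(S^n,x^n)=\nu^*(S^n)$, with any rule for breaking ties. Finally, let $U(s):=\mathbb E[\max_k\theta_k]$ for $\theta\sim\mathcal N(\mu,\Sigma)$. This is the expected reward of someone who sees $\theta$ before choosing.

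Under every policy, the tower property gives

$$
\mathbb E\big[\nu(S^n,x^n)\big]=\mathbb E\big[\max_k\mu_k^{n+1}\big]-\mathbb E\big[\max_k\mu_k^n\big]. \tag{A.2}
$$

Since $\max_k\mu^n_k\le\mathbb E_n[\max_k\theta_k]=U(S^n)$, it also gives

$$
\mathbb E\big[\max_k\mu^n_k\big]\le\mathbb E\big[U(S^n)\big]=U(S^0). \tag{A.3}
$$

These expectations are finite because $\max_k|\theta_k|$ is integrable.

### A.2. Convergence and asymptotic optimality

In this section we first bound the gain from perfect information in terms of the gain from one measurement (Lemma A.1). Iterating that bound proves Theorem 4.

**Lemma A.1.** *Let $s=(\mu,\Sigma)\in\mathbb S$, and let $c>0$ satisfy $c^2\ge\lambda_x+\Sigma_{xx}$ for all $x$. Then, for every $t>0$,*

$$
U(s)-\max_k\mu_k\;\le\;\frac{\log M}{t}+\frac{\nu^*(s)}{\Phi(-ct)}.
$$

*Proof.* Fix $i\in\arg\max_k\mu_k$. For each $j$, the difference $\theta_j-\theta_i$ is normal, with mean and variance

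$$
a_j:=\mu_j-\mu_i,\qquad v_j:=(\Sigma_{jj}-\Sigma_{ij})+(\Sigma_{ii}-\Sigma_{ij}).
$$

Applying Jensen's inequality and bounding a maximum by a sum, we get

$$
e^{t(U(s)-\mu_i)}\le\mathbb E\Big[\max_j e^{t(\theta_j-\theta_i)}\Big]\le\sum_{j=1}^M e^{t(a_j+tv_j/2)}.
$$

It therefore suffices to show that $a_j+tv_j/2\le\nu^*(s)/\Phi(-ct)$ for each $j$.

One of the two parenthesized terms in $v_j$ is at least $v_j/2$. Hence, for $x=j$ or for $x=i$, the number $b:=\tilde\sigma_j(\Sigma,x)-\tilde\sigma_i(\Sigma,x)$ satisfies

$$
c|b|\ge|\Sigma_{jx}-\Sigma_{ix}|\ge v_j/2.
$$

Inside the expectation defining $\nu(s,x)$, keep only the indices $k\in\{i,j\}$ and subtract the mean-zero variable $\tilde\sigma_i(\Sigma,x)Z$. By the symmetry of $Z$,

$$
\nu^*(s)\ge\mathbb E\big[(a_j+|b|Z)^+\big]\ge\Phi(-ct)\,(a_j+tv_j/2).
$$

The last inequality holds because $|b|Z\ge tv_j/2$ on the event $\{Z\ge ct\}$. □

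Lemma A.1 says that the best single measurement recovers, on average, a fixed fraction of the amount by which $U(s)-\max_k\mu_k$ exceeds the tolerance $(\log M)/t$. One choice of $c$ serves for every posterior, so under KG the expected excess decays geometrically. Because the tolerance is arbitrary, this gives the theorem.

**Theorem 4.** *For every $s\in\mathbb S$,*

$$
\lim_{N\to\infty}V^0(s;N)=\lim_{N\to\infty}V^{KG,0}(s;N)=U(s).
$$

*Proof.* Run KG from $S^0=s$ and set $R_n:=U(s)-\mathbb E[\max_k\mu_k^n]$, which is nonnegative by (A.3). Choose $c>0$ with $c^2\ge\max_x(\lambda_x+\Sigma^0_{xx})$. Fix $t>0$, and put $\delta:=(\log M)/t$ and $p:=\Phi(-ct)\in(0,1)$.

Variances never increase, so Lemma A.1 applies to every $S^n$ with this $c$. Taking expectations and using (A.2) and (A.3) gives

$$
R_n\le\delta+\frac{R_n-R_{n+1}}{p},
\qquad\text{that is,}\qquad
R_{n+1}-\delta\le(1-p)(R_n-\delta).
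$$

We iterate this and use $V^{KG,0}(s;N)\le V^0(s;N)\le U(s)$ to obtain

$$
0\le U(s)-V^0(s;N)\le U(s)-V^{KG,0}(s;N)=R_N\le\frac{\log M}{t}+(1-p)^NR_0. \tag{A.4}
$$

Let $N\to\infty$ and then $t\to\infty$. □

Frazier et al. (2009) also interpret Theorem 4 as saying that KG almost surely identifies a best alternative. This follows without constructing a limiting posterior.

**Corollary A.2.** *Under KG, let $i^n$ be any $\mathcal F^n$-measurable element of $\arg\max_k\mu_k^n$. Almost surely, $\theta_{i^n}=\max_k\theta_k$ for all sufficiently large $n$.*

*Proof.* Write $L_i:=\max_k\theta_k-\theta_i\ge0$. Fix $i$ and $m$, and let $\tau:=\inf\{n\ge m:i^n=i\}$. On the event $\{\tau=n\}\in\mathcal F^n$, alternative $i$ has the largest posterior mean, so $\mathbb E_n[L_i]\le\mathbb E_n[L_{i^m}]$. Integrating over this event and summing over $n\ge m$ gives

$$
\mathbb E\big[L_i\mathbf 1_{\{i^n=i\text{ infinitely often}\}}\big]
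\le\mathbb E\big[L_i\mathbf 1_{\{\tau<\infty\}}\big]
\le\mathbb E[L_{i^m}]=R_m.
$$

By Theorem 4, $R_m\to0$. Thus, almost surely, each alternative with $L_i>0$ is selected only finitely often. There are finitely many alternatives, so the claim follows. □

### A.3. Bound on suboptimality

Inequality (A.4) is already a finite-budget bound. For $N\ge2$, take $t=\sqrt{\log N}/c$. Then $p=N^{-1/2+o(1)}$ and $(1-p)^N\le e^{-Np}$, so

$$
V^0(s;N)-V^{KG,0}(s;N)\le\frac{c\log M+o(1)}{\sqrt{\log N}}.
$$

We do not claim that this rate is sharp.

The bound of Frazier et al. (2009) is suited to small budgets instead. We prove it using their one-step estimate, with the identity (A.2) in place of their induction. Write $\|\tilde\sigma(\Sigma,\cdot)\|:=\max_{x,i,j}\big(\tilde\sigma_i(\Sigma,x)-\tilde\sigma_j(\Sigma,x)\big)$. By (A.1), $\Sigma^k$ is determined by $\Sigma^n$ and the decisions $x^n,\dots,x^{k-1}$.

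**Theorem 5.** *For $0\le n<N$,*

$$
V^n(S^n;N)-V^{KG,n}(S^n;N)\le\frac1{\sqrt{2\pi}}\max_{x^n,\dots,x^{N-2}}\sum_{k=n+1}^{N-1}\|\tilde\sigma(\Sigma^k,\cdot)\|.
$$

*Proof.* Jensen's inequality, subadditivity of the maximum, and $\mathbb E[Z^+]=1/\sqrt{2\pi}$ give

$$
0\le\nu(s,x)\le\mathbb E\Big[\max_i\tilde\sigma_i(\Sigma,x)Z\Big]
=\frac{\max_i\tilde\sigma_i(\Sigma,x)-\min_i\tilde\sigma_i(\Sigma,x)}{\sqrt{2\pi}}
\le\frac{\|\tilde\sigma(\Sigma,\cdot)\|}{\sqrt{2\pi}}.
$$

By (A.2), the value of any policy started at $S^n$ is $\max_i\mu_i^n+\mathbb E_n\big[\sum_{k=n}^{N-1}\nu(S^k,x^k)\big]$. The KG policy maximizes the term $k=n$, and its later terms are nonnegative. Under any competing policy, the later terms sum on every path to at most the stated bound. □

## B. Discussion of the proof

Section A.2 proved Theorem 4 from one lemma. Here we describe what that lemma replaces and where its ingredients come from.

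The original proof, which extends the independent case of Frazier et al. (2008), has four stages. Martingale convergence produces a limiting posterior. The strong law shows that an alternative measured infinitely often has zero gain in the limit. A contradiction argument, relying on continuity of the gains, extends this to every alternative. Finally, the states in which all gains vanish are characterized.

Bect et al. (2019) treat a broad class of sequential designs, with KG in their Section 4.3. They avoid counting measurements by observing that the residual uncertainty is a supermartingale, so that the expected gains telescope. We share that observation, in the form of (A.2) and (A.3). Even for finitely many alternatives, however, their route still constructs the limiting posterior, justifies passing to it, and characterizes the zero-gain states.

Lemma A.1 replaces all three of these steps, because it holds with the same constants at every state the policy can reach. The proof needs no martingale convergence theorem, law of large numbers, uniform integrability, compactness, or continuity in the state. Singular covariances, zero noise and ties require no separate arguments.

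The individual devices are known. Bounding an expected maximum by moment generating functions is classical (see Boucheron et al. 2013, Section 2.5). The comparison of two coordinates of $\tilde\sigma$ is a quantitative version of the zero-gain argument in Lemma A.6 of the supplement to Frazier et al. (2009), which has a counterpart in Bect et al. (2019). The geometric recursion follows the analysis of greedy algorithms by Nemhauser et al. (1978). Wang and Powell (2016) apply that analysis to KG under submodularity assumptions, and Li and Gao (2022) obtain finite-time bounds for independent beliefs by other means. What we have not found in earlier work is the inequality in Lemma A.1, which lets the recursion run without submodularity or independence.
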